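# Sharp convergence rates for mean-field consensus hopping and evolution strategies with bounded step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roith, Bungert and Wacker showed that mean-field consensus hopping (CH) and natural evolution strategies (NES) are inexact gradient methods if the sampling variance is $\tau/\alpha$, where $\tau$ is the step size and $\alpha$ is fixed. For $L$-smooth objectives this gives the rate $K^{-1/2}$ for the smallest squared gradient norm after $K$ iterations. We determine how far this rate can be improved by the choice of step sizes in $(0,1/L]$. In dimension $d\ge2$ it cannot. For every nonincreasing sequence with $\sum_k a_k^4<\infty$ we construct one objective on which the gradient norms stay above $a_k$, for both schemes and all such step sizes, even those chosen with full knowledge of the objective. The summability condition is necessary. For small $\varepsilon$, reaching gradient norm $\varepsilon$ from an initial gap $\Delta$ takes $\Theta(L^2\Delta d/(\alpha\varepsilon^4))$ iterations in the worst case. Hölder continuous Hessians raise the optimal exponent from $1/2$ up to $2/3$, and bounds on higher derivatives do not raise it further. In dimension one, step sizes adapted to the objective recover the rate $1/K$.

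**Keywords:** consensus hopping, evolution strategies, Gaussian smoothing, lower bounds, gradient-free optimization

**AMS Subject Classification:** 65K10, 90C26, 90C56, 90C60

## 1 Introduction

### 1.1 Closed-box descent by sampling

We consider the minimization of $f:\mathbb R^d\to\mathbb R$ from function values alone, as required in closed-box adversarial attacks. Two schemes for this task draw Gaussian samples around the current point. Natural evolution strategies (NES) [3, 4] weight the samples by their function values. Consensus hopping (CH) [2], a limit of consensus-based optimization [5], averages them with weights $e^{-\alpha f}$. It is also known as model predictive path integral control and as the zeroth-order proximal point algorithm, see [6, 7].

Roith, Bungert and Wacker [1] give a common description of the two. With sampling variance $\tau/\alpha$ and infinitely many samples, each scheme takes a gradient step with step size $\tau$, up to an error $O(\tau^{3/2})$. For $L$-smooth $f$ bounded from below, with bounded gradient in the case of CH, they deduce in [1, Cor. 2.4] that small step sizes $\tau_k$ give
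$$
\min_{k\le K}|\nabla f(z_k)|^2\lesssim\frac{1+\sum_{k\le K}\tau_k^2}{\sum_{k\le K}\tau_k}. \tag{1.1}
$$
The right-hand side is at best of order $K^{-1/2}$, the rate of stochastic gradient descent. However, the mean-field schemes are deterministic, and gradient descent has the rate $1/K$. Since (1.1) charges the worst possible error in every step, one may hope that a well-chosen mixture of long and short steps does better.

### 1.2 Known rates and lower bounds

**Upper bounds.** The bias of Gaussian smoothing is estimated in [9, 10]. If the smoothing can be removed independently of the step size, the rate $1/K$ is attainable [11]. For CH with a fixed step size $\tau<1/L$, Naldi et al. [6, Thm. 3.7] bound the gradient norm up to an error of order $L\sqrt{d\tau/(\alpha(1-\tau L))}$, and they propose to decrease $\tau$ during the run. The global results in [7, 8] concern sufficiently large $\alpha$. We are not aware of a lower bound for either mean-field scheme that allows the step size to vary freely.

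**Lower bounds for gradient methods.** Slow examples for steepest descent are given in [12]. The known $\varepsilon^{-4}$ lower bounds [13, 14] rely on a noisy gradient oracle, which is absent here. Recent lower bounds for step-size schedules of gradient descent tailor the objective to the schedule, see [15]. In contrast, our objective is fixed before the step sizes are chosen.

**Narrowing valleys.** Lehman et al. [16] observed numerically that an evolution strategy with fixed variance stops in a narrowing valley. In physics, the analogous effect is called an entropic barrier [17]. Our examples build on this idea. The new difficulty is to stop all variances at the same points.

### 1.3 Contribution and outline

We study both mean-field schemes with fixed $\alpha$ and step sizes in $(0,1/L]$. The table lists the worst-case number of iterations needed to reach a small gradient norm $\varepsilon$ from an initial gap $\Delta$, when the step sizes are chosen optimally for each objective.

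| Objective | Iterations | Rate in (1.1) |
|---|---|---|
| $L$-smooth, $d\ge2$ | $\Theta\big(L^2\Delta d/(\alpha\varepsilon^4)\big)$ | $K^{-1/2}$ |
| also $(s-1)$-Hölder Hessian with constant $H$, $1<s\le2$, $d\ge2$ | $\Theta\big(H^{2/s}\Delta d/(\alpha\varepsilon^{2+2/s})\big)$ | $K^{-s/(s+1)}$ |
| suitable fixed bounds on all derivatives, $d\ge2$ | $\Theta(\varepsilon^{-3})$ | $K^{-2/3}$ |
| $L$-smooth, $d=1$ | $O\big(L(\Delta+1/\alpha)/\varepsilon^2\big)$ | $K^{-1}$ |

The upper bounds in the first three rows follow from standard bias estimates. Our main contribution is the lower bound, Theorem 2.3. It characterizes the sequences that can bound the gradient norms from below along all runs on a single objective. A variant, with unbounded gradient, applies to every starting point.

**From one radius to all radii.** Smoothing at radius $r$ changes $f$ by $O(Lr^2)$. Along a long descending valley the smoothed function must therefore descend too, so no radius can be blocked everywhere. We shape the valley so that it is a sawtooth at each distance from its axis. The sawtooth rises gently almost everywhere and makes its whole descent on a few steep teeth. The fractions of the valley occupied by teeth are summable over all scales. On the remaining set, every radius larger than a constant multiple of $\varepsilon/L$ pushes the iterate backwards.

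Section 2 states the main results, and Section 3 contains the construction. Section 4 treats higher smoothness and dimension one. Throughout, $C$ and $c$ denote positive universal constants unless stated otherwise.

## 2 Mean-field consensus hopping and evolution strategies

### 2.1 The two schemes

Let $f$ be bounded from below and $L$-smooth, that is, with $L$-Lipschitz gradient. Fix $\alpha>0$. For $\tau>0$, let $\sigma^2=\tau/\alpha$ and $\xi\sim\mathcal N(0,I)$. The mean-field updates of [1] are
$$
S_\tau(z)=z-\alpha\sigma\,\mathbb E[f(z+\sigma\xi)\xi], \tag{NES}
$$
$$
S_\tau(z)=z+\sigma\,\frac{\mathbb E[e^{-\alpha f(z+\sigma\xi)}\xi]}{\mathbb E[e^{-\alpha f(z+\sigma\xi)}]}. \tag{CH}
$$
We write NES for minimization and call its learning rate $\alpha$ instead of $\eta$. Put $\vartheta=0$ for NES and $\vartheta=1$ for CH, and let $Z$ have density proportional to
$$
u\mapsto\exp\Big(-\vartheta\alpha f(u)-\frac{|u-z|^2}{2\sigma^2}\Big).
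$$
As in [1, Rem. 2.6], integration by parts gives
$$
S_\tau(z)=z-\tau\,\mathbb E\nabla f(Z),\qquad \mathbb E[Z-z]=-\vartheta\tau\,\mathbb E\nabla f(Z). \tag{2.1}
$$
We use the abbreviations
$$
T=\frac d\alpha,\quad r=\sigma\sqrt d=\sqrt{\tau T},\quad W=Z-z,\quad m=(\mathbb E|W|^4)^{1/4},\quad g=|\nabla f(z)|.
$$

An *admissible run* is a sequence $z_{k+1}=S_{\tau_k}(z_k)$ with $\tau_k\in(0,1/L]$. Every adaptive rule that respects this bound produces an admissible run. All statements below hold for each of the two schemes.

Fix $s\in(1,2]$ and $H\in(0,\infty]$. The class $\mathcal F$ consists of the $L$-smooth functions that are bounded from below and, if $H<\infty$, satisfy
$$
\|\nabla^2f(u)-\nabla^2f(v)\|\le H|u-v|^{s-1}.
$$
The relevant length scale is
$$
\rho(\varepsilon):=\max\{\varepsilon/L,\ (\varepsilon/H)^{1/s}\}.
$$
The setting of [1] corresponds to $H=\infty$, where $\rho(\varepsilon)=\varepsilon/L$. Replacing $(f,\alpha,\tau,H,\varepsilon)$ by $(f/L,L\alpha,L\tau,H/L,\varepsilon/L)$ changes neither $S_\tau$ nor $\rho$, so we may normalize $L=1$ in the proofs.

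### 2.2 Attainable rates

**Lemma 2.1.** *If $L\tau\le1/2$, then $m\le2\tau g+3r$.*

*Proof.* Integrating the divergence of $|W|^2W$ by parts gives
$$
\mathbb E|W|^4=(d+2)\sigma^2\,\mathbb E|W|^2-\vartheta\tau\,\mathbb E\big[|W|^2\langle W,\nabla f(Z)\rangle\big].
$$
Since $|\nabla f(Z)|\le g+L|W|$, we obtain $m^4\le3r^2m^2+\tau gm^3+m^4/2$. Hence $m^2\le6r^2+2\tau gm$, which implies the claim. ∎

**Proposition 2.2.** *Let $f\in\mathcal F$ and*
$$
0<\tau\le\tau^*(g):=\min\Big\{\frac1{16L},\frac{\rho(g)^2}{48^2\,T}\Big\}.
$$
*Then $f(S_\tau(z))\le f(z)-\tau g^2/2$.*

*Proof.* Let $L=1$ and $b=|\mathbb E\nabla f(Z)-\nabla f(z)|$. By Lemma 2.1, $b\le m\le g/8+3r$. If $g\ge24r$, then $b\le g/4$.

Otherwise $m\le6r\le\rho(g)/8$ and $g<\rho(g)$. The latter forces $H<\infty$ and $\rho(g)=(g/H)^{1/s}$. A Taylor expansion of $\nabla f$ and (2.1) yield
$$
b\le|\mathbb EW|+Hm^s\le(g+b)/16+g/8,
$$
so again $b\le g/4$. In both cases,
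$$
f(S_\tau(z))\le f(z)-\tfrac34\tau g^2+\tfrac12\tau^2\big(\tfrac54g\big)^2\le f(z)-\tfrac12\tau g^2.\qquad∎
$$

### 2.3 The matching lower bound

We split $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

**Theorem 2.3.** *Let $d\ge2$. Let $(a_k)_{k\ge1}$ be nonnegative and nonincreasing, with $a_1>0$ and*
$$
A:=\sum_ka_k^2\rho(a_k)^2<\infty.
$$
*There is an $f\in\mathcal F\cap C^\infty$ with bounded gradient and*
$$
f(0)-\inf f\le C\Big(\frac AT+a_1\rho(a_1)+\Big(\frac{T^4a_1^2}{L}\Big)^{1/5}\Big) \tag{2.2}
$$
*for which the following holds.*

1. *Every admissible run on $f$ from $z_1=0$ satisfies $\min_{k\le K}|\nabla f(z_k)|\ge a_K$ for all $K$.*
2. *The function $\hat f=f+L|y|^2/8$ belongs to $\mathcal F$. For every $z_1\in\mathbb R^d$ there is a $K_0$ such that every admissible run on $\hat f$ from $z_1$ satisfies $\min_{k\le K}|\nabla\hat f(z_k)|\ge a_K$ for all $K\ge K_0$.*

The proof is given in Section 3. The second statement shows that the effect does not depend on a symmetric starting point.

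**Corollary 2.4.** *Let $d\ge2$.*

1. *A positive nonincreasing sequence $(a_k)$ satisfies the first statement of Theorem 2.3 for some $f\in\mathcal F$ if and only if $A<\infty$. For $H=\infty$, this condition reads $\sum_ka_k^4<\infty$.*
2. *Let $K(\varepsilon)$ be the least $K$ such that every $f\in\mathcal F$ with $f(0)-\inf f\le\Delta$ has an admissible run from $0$ with $\min_{k\le K}|\nabla f(z_k)|<\varepsilon$. If $\varepsilon$ is sufficiently small in terms of $L,H,s,T,\Delta$, then*
$$
c\,\frac{\Delta d}{\alpha\varepsilon^2\rho(\varepsilon)^2}\le K(\varepsilon)\le C\,\frac{\Delta d}{\alpha\varepsilon^2\rho(\varepsilon)^2}.
$$
*A constant step size attains the upper bound.*

*Proof.* Sufficiency in the first claim is Theorem 2.3. For necessity, choose $\tau_k=\tau^*(|\nabla f(z_k)|)$. Proposition 2.2 and the monotonicity of $\tau^*$ give $\sum_k\tau^*(a_k)a_k^2\le2(f(0)-\inf f)$. Hence $a_k\to0$ and $A<\infty$.

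For the upper bound in the second claim, use $\tau=\tau^*(\varepsilon)$. Each step from a point with gradient norm at least $\varepsilon$ decreases $f$ by at least $\tau\varepsilon^2/2$.

For the lower bound, take $a_k=\varepsilon$ for $k\le c\Delta T/(\varepsilon^2\rho(\varepsilon)^2)$ and $a_k=0$ afterwards. The first term in (2.2) is then at most $\Delta/2$, and the other two vanish as $\varepsilon\to0$. ∎

**Remark 2.5.** For $H=\infty$, the choice $a_k^2=1/(\sqrt k\log(k+1))$ gives one objective on which no admissible run achieves a rate $K^{-1/2-\gamma}$ with $\gamma>0$. In particular, the exponent printed in [1, Rem. 2.3] should be $1/2-\gamma$, which is what (1.1) yields. Corollary 2.4 also shows that the constant in (1.1) has to depend on $d/\alpha$.

**Remark 2.6.** Step sizes bounded by some $\bar\tau>1/L$ are covered by applying the theorem with $1/\bar\tau$ in place of $L$. The exponents do not change.

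One may also let $\alpha_k$ vary in $[\alpha_0,\alpha]$. The proof uses the coupling of $r$ and $\tau$ only through $L\tau\le 1$, $Lr^2\le d/\alpha_0$ and $\tau\le r^2/T$. It therefore remains valid with $d/\alpha_0$ in place of $T$ in (3.3) and in the last term of (2.2). For $H=\infty$ and $\alpha_k=k^p$ with $0<p\le1$, the worst case after $K$ steps is thus at least of order $K^{-(1+p)/2}$. Among these cooling schedules, only the linear one can reach the rate of gradient descent.

## 3 A slow objective for all step sizes

In this section $d\ge2$, $L=1$ and $\tau\in(0,1]$. We write $Z=(X,Y)$.

### 3.1 Rotationally symmetric objectives

We use the Brascamp–Lieb [18] and Cramér–Rao inequalities in the following form. If a probability density is proportional to $e^{-U}$, with $U\in C^2$ and $aI\preceq\nabla^2U\preceq bI$ for some $a>0$, then its covariance lies between $b^{-1}I$ and $a^{-1}I$.

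**Lemma 3.1.** *Let $f(x,y)=F(x,|y|)$ be smooth and bounded from below, with $\|\nabla^2f\|\le1/2$. Write $S_\tau(x,y)=(x',y')$.*

1. *We have $S_\tau(x,0)=(\varphi_\tau(x),0)$ with $\varphi_\tau$ nondecreasing, and $x'\le\varphi_\tau(x)+\tau|y|$.*
2. *If $z=(x,0)$, then $\mathbb P(|Y|\le t\mid X)\le4t/r$ for all $t>0$.*
3. *If $\nabla_y^2f\succeq I/8$, then $|y'|\le(1-\tau/9)|y|$.*

*Proof.* The axis $y=0$ is invariant by symmetry. For NES, the Jacobian of $S_\tau$ is $I-\tau\mathbb E\nabla^2f(Z)$. For CH we have $S_\tau(z)=\mathbb EZ$, whose Jacobian $\operatorname{Cov}(Z)/\sigma^2$ lies between $(1+\tau/2)^{-1}I$ and $(1-\tau/2)^{-1}I$. In both cases the Jacobian is within $\tau\le1$ of the identity, which proves the first claim.

For the second claim, symmetry gives $\nabla_yf(X,0)=0$, and so $|\partial_tF(X,t)|\le t/2$. Let $\zeta$ be standard normal in $\mathbb R^{d-1}$. Given $X$, the density of $|Y|$ divided by that of $\sigma|\zeta|/\sqrt2$ is proportional to
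$$
\exp\big(-\vartheta\alpha F(X,t)+t^2/(2\sigma^2)\big).
$$
This is nondecreasing in $t$, so $|Y|$ stochastically dominates $\sigma|\zeta|/\sqrt2$. For $u\le1$, Chernoff's bound gives $\mathbb P(|\zeta|\le u\sqrt{d-1})\le(ue^{(1-u^2)/2})^{d-1}$. This probability is therefore at most $\sqrt e\,u$ for every $u>0$. We conclude with $u=2t/r$, using $d-1\ge d/2$.

For the third claim, fix a value of $X$. For NES, consider $y\mapsto y-\tau\mathbb E_\zeta\nabla_yf(X,y+\sigma\zeta)$. For CH, consider the conditional mean of $Y$ as a function of $y$. Both maps vanish at $y=0$. Their Jacobians have norm at most $1-\tau/8$ and $(1+\tau/8)^{-1}$, respectively. Both numbers are at most $1-\tau/9$, and averaging over $X$ finishes the proof. ∎

By monotonicity, it suffices to control the steps taken from a set of large measure, because other steps cannot jump over that set.

**Lemma 3.2.** *Let $G\subset\mathbb R$ be compact with Lebesgue measure $|G|$, and let $\delta>0$. Let $\varphi_k$ be nondecreasing with $\varphi_k(x)\le x+\delta$ on $G$. Suppose that $x_1\le\min G$ and $x_{k+1}\le\varphi_k(x_k)+e_k$ with $e_k\ge0$. If $K\delta+\sum_{k<K}e_k\le|G|$, then $x_1,\dots,x_K\le\max G$.*

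*Proof.* For $0<t\le|G|$, let $p(t)$ be the smallest number with $|G\cap(-\infty,p(t)]|=t$. Then $p(t)\in G$ and $p(t+u)\ge p(t)+u$ for $0\le u\le|G|-t$. Put $t_k=k\delta+\sum_{j<k}e_j$. We have $x_1\le p(t_1)$. If $k<K$ and $x_k\le p(t_k)$, then
$$
x_{k+1}\le\varphi_k(p(t_k))+e_k\le p(t_k)+\delta+e_k\le p(t_{k+1}).\qquad∎
$$

### 3.2 A trap at all scales

Fix a smooth nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,1/2]$ and $\omega=1$ on $[1,\infty)$. We will choose a small constant $\kappa\in(0,1)$ and then a large integer $j_0\ge4$, both universal. We require from the outset that
$$
\kappa\|\omega'\|_\infty\le\tfrac14,\qquad \kappa^2\|\omega''\|_\infty\le\tfrac14,\qquad \kappa4^{j_0}\ge1.
$$

A trap has parameters $0<\varepsilon\le\rho$ and an integer $J\ge j_0$. For $j_0\le j\le J$ we define the radius, tooth width and period of scale $j$ by
$$
R_j=8^j\rho,\qquad D_j=\kappa\,32^j\rho,\qquad \ell_j=\kappa\,64^j\rho.
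$$
Thus $R_j\le D_j=2^{-j}\ell_j$. Let $b_j$ be the $\ell_j$-periodic sawtooth with
$$
b_j(x)=4\varepsilon x\;\omega\Big(\frac x{D_j}\Big)\,\omega\Big(\frac{\ell_j-x}{D_j}\Big),\qquad0\le x\le\ell_j.
$$
It is smooth and nonnegative, and it vanishes near $\ell_j\mathbb Z$. Its slope is $4\varepsilon$ wherever $\operatorname{dist}(x,\ell_j\mathbb Z)\ge D_j$. Moreover, $|b_j^{(p)}|\le C\varepsilon\ell_jD_j^{-p}$ for $0\le p\le3$. In particular, $|b_j'|\le C2^j\varepsilon$.

We place the sawtooth $b_j$ at distance about $R_j$ from the axis, using
$$
\chi_j(t)=\omega(t/R_j)-\omega(t/R_{j+1})\quad(j<J),\qquad\chi_J(t)=\omega(t/R_J).
$$
These functions are nonnegative and sum to $\omega(t/R_{j_0})$. For $j<J$, the support of $\chi_j$ lies in $[R_j/2,8R_j]$. Set
$$
P(x,y)=\sum_{j=j_0}^J\chi_j(|y|)\,b_j(x)\quad\text{for }0\le x\le\ell_J,
$$
and $P=0$ elsewhere. Since $\ell_J$ is a multiple of every $\ell_j$, the function $P$ is smooth. It is nonnegative and vanishes for $|y|\le R_{j_0}/2$.

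At most two summands are active at any point. As $D_j\ge R_j$, the $p$-th derivative of the $j$-th summand has operator norm at most $C\varepsilon\ell_jR_j^{-p}$ for $p\le3$, with $C$ independent of $d$, $\kappa$ and $j_0$. We fix $\kappa$ so small that this gives
$$
|\nabla P|\le C\sqrt{\varepsilon\ell_J},\qquad\|\nabla^2P\|\le\frac\varepsilon{8\rho},\qquad\|\nabla^3P\|\le\frac\varepsilon{8\rho^2}. \tag{3.1}
$$

The points that are far from all teeth form the compact set
$$
G=\{x\in[0,\ell_J]:\operatorname{dist}(x,\ell_j\mathbb Z)\ge2D_j\text{ for all }j_0\le j\le J\}.
$$
Scale $j$ removes a fraction $4\cdot2^{-j}$ of the interval, so
$$
|G|\ge\ell_J/2. \tag{3.2}
$$

**Lemma 3.3.** *Let $f$ be as in Lemma 3.1, with $\partial_xf=-\varepsilon+\partial_xP$ on $[0,\ell_J]\times\mathbb R^{d-1}$. Assume that*
$$
\varepsilon D_J^3\ge2\big(2\varepsilon+3\sqrt T\big)^4. \tag{3.3}
$$
*Then, for all $x\in G$ and all $\tau\in(0,1]$,*
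$$
\varphi_\tau(x)\le x+\delta,\qquad\delta:=768\,\varepsilon R_{j_0}^2/T.
$$

*Proof.* Let $z=(x,0)$ with $x\in G$. Then $\nabla f(z)=(-\varepsilon,0)$, and Lemma 2.1 gives $m\le2\varepsilon+3r$. Define the events
$$
E_j=\{|X-x|>D_j,\ |Y|\le8R_j\},\qquad O=\{|W|>D_J\}.
$$
We claim that
$$
\partial_xf(Z)\ge3\varepsilon-4\varepsilon\mathbf 1_{\{|Y|\le R_{j_0}\}}-C\varepsilon\sum_{j_0\le j<J}2^j\mathbf 1_{E_j}-(4\varepsilon+|W|)\mathbf 1_O. \tag{3.4}
$$
On $O$, this follows from $\partial_xf(Z)\ge-\varepsilon-|W|/2$. Outside $O$, we have $X\in[0,\ell_J]$ and $b_J'(X)=4\varepsilon$. Therefore
$$
\partial_xf(Z)=-\varepsilon+4\varepsilon\,\omega(|Y|/R_{j_0})-\sum_{j_0\le j<J}\chi_j(|Y|)\big(4\varepsilon-b_j'(X)\big).
$$
Since $x\in G$, the $j$-th summand vanishes outside $E_j$. It is bounded by $C2^j\varepsilon$, which proves (3.4).

The key estimate is that the teeth of each scale are rarely sampled, whatever the radius $r$. By Markov's inequality and Lemma 3.1,
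$$
\mathbb P(E_j)\le\frac{2\varepsilon+3r}{D_j}\min\Big\{1,\frac{32R_j}r\Big\}\le\frac{98R_j}{D_j}=\frac{98}{\kappa}\,4^{-j}.
$$
The term with the sum in (3.4) thus has expectation at most $C\varepsilon2^{-j_0}/\kappa$ in absolute value. We fix $j_0$ so large that this is at most $\varepsilon$.

For the last term, we use $D_J\ge4\varepsilon$, $r\le\sqrt T$ and (3.3) to obtain
$$
\mathbb E\big[(4\varepsilon+|W|)\mathbf 1_O\big]\le2m^4/D_J^3\le\varepsilon.
$$
Altogether,
$$
\mathbb E\,\partial_xf(Z)\ge\varepsilon-4\varepsilon\,\mathbb P(|Y|\le R_{j_0}).
$$
If $r\ge16R_{j_0}$, the probability is at most $1/4$ by Lemma 3.1, and (2.1) gives $\varphi_\tau(x)\le x$. Otherwise $\tau=r^2/T\le256R_{j_0}^2/T$, and so $\varphi_\tau(x)\le x+3\varepsilon\tau\le x+\delta$. ∎

### 3.3 Proof of Theorem 2.3

**Choice of the traps.** For $i\ge0$, put
$$
\varepsilon_i=2^{-i}a_1,\qquad\rho_i=\rho(\varepsilon_i)\ge\varepsilon_i,\qquad n_i=\#\{k:a_k>\varepsilon_{i+1}\}.
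$$
Since $\rho$ is increasing and $\rho(2a)\le2\rho(a)$, exchanging the order of summation gives $\sum_in_i\varepsilon_i^2\rho_i^2\le CA$.

The $i$-th trap has parameters $\varepsilon_i,\rho_i$, and $\delta_i$ denotes its constant from Lemma 3.3. We take for $J$ the smallest integer $J\ge j_0$ that satisfies (3.3) and $\ell_J\ge4n_i\delta_i$. Let $\Lambda_i=\ell_J$ be the length of this trap. By minimality, either $J=j_0$ or $J-1$ violates one of the two conditions. Using $\ell_J=D_J^{6/5}(\kappa\rho_i)^{-1/5}$, we find in every case
$$
\varepsilon_i\Lambda_i\le C\big(n_i\varepsilon_i^2\rho_i^2/T+\varepsilon_i\rho_i+T^{4/5}\varepsilon_i^{2/5}\big). \tag{3.5}
$$
Condition (3.3) also shows that $\Lambda_i\to\infty$.

**The objective.** Starting at $0$, place consecutive intervals $I_0,I_1,\dots$ of lengths $\Lambda_i$, with a gap of length $\rho_i/\kappa$ after $I_i$. Let $h'=-\varepsilon_0$ on $(-\infty,0]$ and $h'=-\varepsilon_i$ on $I_i$. On the gap starting at $u_i=\max I_i$, let
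$$
h'(x)=-\varepsilon_i+\tfrac12\varepsilon_i\,\omega\big(\kappa(x-u_i)/\rho_i\big).
$$
Denote by $P_i$ and $G_i$ the function and the set of the $i$-th trap, translated to $I_i$. We define
$$
f(x,y)=h(x)+\sum_iP_i(x,y).
$$

We have $f\ge h$, with equality on the axis. Hence $f(0)-\inf f\le\sum_i\varepsilon_i(\Lambda_i+\rho_i/\kappa)$, and summing (3.5) proves (2.2). The gradient is bounded by (3.1) and (3.5).

On the slab over $I_i$ and on the slab over the following gap, the last two bounds in (3.1) hold for $f$, with parameters $\varepsilon_i,\rho_i$. In particular, $\|\nabla^2f\|\le1/8$ everywhere. If $H<\infty$, two points $u,v$ in the same slab satisfy
$$
\|\nabla^2f(u)-\nabla^2f(v)\|\le\frac{\varepsilon_i}{8\rho_i}\min\Big\{2,\frac{|u-v|}{\rho_i}\Big\}\le\frac H4|u-v|^{s-1}.
$$
The Hessian vanishes for $x\le0$ and on the hyperplanes between slabs, so this bound holds for all $u,v$ with constant $H/2$.

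Consequently $f,\hat f\in\mathcal F$. Both functions satisfy the assumptions of Lemma 3.3 on each $I_i$, and $\nabla_y^2\hat f\succeq I/8$.

**The runs.** Let $a_K>0$ and choose $i$ with $\varepsilon_{i+1}<a_K\le\varepsilon_i$. Then $K\le n_i$, and (3.2) gives
$$
K\delta_i+\Lambda_i/4\le|G_i|. \tag{3.6}
$$

A run on $f$ from $0$ stays on the axis. Lemmas 3.1–3.3, with $e_k=0$, show that $x_k\le u_i$ for $k\le K$. At these points $|\nabla f(z_k)|=|h'(x_k)|\ge\varepsilon_i\ge a_K$, which is the first statement.

For a run on $\hat f$, we apply Lemma 3.2 with $e_k=\tau_k|y_k|$. By Lemma 3.1, $e_k\le9(|y_k|-|y_{k+1}|)$, and therefore $\sum_ke_k\le9|y_1|$. If $K$ is large, then so is $i$. We then have $x_1\le\min I_i$ and $9|y_1|\le\Lambda_i/4$, with a threshold for $K$ that does not depend on the step sizes. By (3.6), again $x_k\le u_i$ for $k\le K$.

It remains to check that $|\nabla\hat f|\ge\varepsilon_i$ on the half-space $x\le u_i$. If $|y|\ge8\varepsilon_i$, strong convexity in $y$ gives $|\nabla_y\hat f|\ge|y|/8\ge\varepsilon_i$. If $|y|<8\varepsilon_i$, then $P_0,\dots,P_i$ vanish near the point, and $|\partial_x\hat f|=|h'(x)|\ge\varepsilon_i$. ∎

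## 4 Further examples

### 4.1 Higher smoothness

For Lipschitz Hessians, Corollary 2.4 gives the rate $K^{-2/3}$. The next example shows that bounds on further derivatives do not improve it.

**Proposition 4.1.** *Let $d\ge2$ and fix $L,\alpha,\Delta>0$. There are constants $c_0,C_1,C_2,\dots>0$, independent of $\varepsilon$, with the following property. For every sufficiently small $\varepsilon>0$, there is an $L$-smooth $f\in C^\infty$ with $f(0)-\inf f\le\Delta$ and $\|\nabla^pf\|\le C_p$ for all $p\ge1$, on which every admissible run from $0$ satisfies $|\nabla f(z_k)|\ge\varepsilon$ for $k\le c_0\varepsilon^{-3}$.*

*Proof.* Let $L=1$, $\Lambda=\Delta/(2\varepsilon)$ and $\lambda=25600\sqrt T$. Define
$$
f(x,y)=h(x)+\tfrac1{20}\big(1+\sin(x/\lambda)\big)\psi(y),\qquad\psi(y)=T\big(1-e^{-|y|^2/T}\big),
$$
where $h'(x)=-\varepsilon+\varepsilon\,\omega((x-\Lambda)/\sqrt T)$. For small $\varepsilon$, we have $\|\nabla^2f\|\le1/2$ and $f(0)-\inf f\le\varepsilon(\Lambda+\sqrt T)\le\Delta$. All derivatives are bounded uniformly in $\varepsilon$.

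The set $G=\{x\in[0,\Lambda]:\cos(x/\lambda)\ge1/2\}$ has measure at least $\Lambda/4$ for small $\varepsilon$. Let $z=(x,0)$ with $x\in G$, and assume $\varepsilon\le\sqrt T$. Then $\tau\varepsilon\le r$, so $m\le5r$.

We have $\psi(y)\le\sqrt T|y|$ everywhere, and $\psi(y)\ge|y|^2/2$ for $|y|^2\le T$. Lemma 3.1 gives $\mathbb P(|Y|>r/8)\ge1/2$, and hence $\mathbb E\psi(Y)\ge r^2/256$. It follows that
$$
\mathbb E[\cos(X/\lambda)\psi(Y)]\ge\tfrac12\mathbb E\psi(Y)-\frac{\sqrt T}{\lambda}\mathbb E|W|^2\ge\frac{r^2}{1024}.
$$
Thus $\mathbb E\,\partial_xf(Z)\ge-\varepsilon+c\tau\sqrt T$, and
$$
\varphi_\tau(x)-x\le\tau\varepsilon-c\tau^2\sqrt T\le\frac{\varepsilon^2}{4c\sqrt T}.
$$
By Lemma 3.2, we have $x_k\le\Lambda$ for $k\le c\Delta\sqrt T/(2\varepsilon^3)$. At these points the gradient norm equals $\varepsilon$. ∎

### 4.2 Dimension one

The assumption $d\ge2$ in Theorem 2.3 cannot be dropped.

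**Proposition 4.2.** *Let $f:\mathbb R\to\mathbb R$ be $L$-smooth with $f(z_1)-\inf f\le\Delta$, and let $\varepsilon>0$. There is an admissible run, with step sizes depending on $f$ and $\varepsilon$, that reaches $|f'|\le\varepsilon$ within $CL(\Delta+1/\alpha)/\varepsilon^2$ steps.*

*Proof.* Let $L=1$. After a reflection, we may assume that $f'(z_1)<-\varepsilon$. Let $I$ be the maximal open interval containing $z_1$ on which $f'<-\varepsilon/2$. It extends at most $2\Delta/\varepsilon$ to the right of $z_1$. Let $D(z)$ be the distance from $z$ to the complement of $I$.

At a point $z\in I$ with $g>\varepsilon$, we have $g\le\varepsilon/2+D$. Hence $D\ge\varepsilon/2$ and $g\le2D$. Choose
$$
\tau=\min\Big\{\frac1{16},\frac{\varepsilon^{1/2}D^{3/2}}{36\,T}\Big\}.
$$
If $g\ge24r$, then $m\le g/4$ and $\mathbb Ef'(Z)\le-3g/4$. Otherwise $m\le6r$, so $m^4\le\varepsilon D^3$. We then use
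$$
f'(Z)\le-\frac\varepsilon2+(|W|-D)_+\le-\frac\varepsilon2+\frac{|W|^4}{4D^3}.
$$
In both cases $\mathbb Ef'(Z)\le-\varepsilon/4$, so the iterate moves to the right by at least $\tau\varepsilon/4$. Since $r\le D/5$, it moves by at most $\tau(g+m)\le D/2$ and stays in $I$.

For $t\in[z_k,z_{k+1}]$, we have $\varepsilon/4\le D(t)\le\frac32D(z_k)$. Therefore
$$
1\le\frac{4(z_{k+1}-z_k)}{\varepsilon\tau_k}\le\frac4\varepsilon\int_{z_k}^{z_{k+1}}\Big(16+\frac{72\,T}{\varepsilon^{1/2}D(t)^{3/2}}\Big)\,dt.
$$
The integral of $D^{-3/2}$ over $\{t\in I:D(t)\ge\varepsilon/4\}$ is at most $8\varepsilon^{-1/2}$. Summing over $k$ bounds the number of steps by $C(\Delta+T)/\varepsilon^2$. ∎

## 5 Conclusion and outlook

For fixed $\alpha$, step sizes at most $1/L$ and $d\ge2$, the rate $K^{-1/2}$ found in [1] is the true worst-case rate of mean-field CH and NES. It is caused by the bias alone, and a constant step size is optimal up to a universal factor. Additional smoothness improves the exponent to $2/3$ and no further. To recover the rate $1/K$ in this setting, one has to increase $\alpha$.

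Three questions are not answered here. First, our lower bounds do not cover unbounded step sizes, for which CH becomes a nonlocal method. Second, the step sizes in Proposition 4.2 use knowledge of $f$, and we do not know the best rate of a schedule fixed in advance in dimension one. Finally, all results concern the mean-field schemes. The finite-sample problem raised in [1, Rem. 2.5] involves sampling noise in addition to the bias studied here.
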